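\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{url}
\usepackage{hyperref}
\usepackage{microtype}

\newcommand{\Win}{\mathcal C}
\newcommand{\T}{\mathcal T}
\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}[1]{\mathbf 1[#1]}
\newcommand{\tuple}[1]{\left\langle #1 \right\rangle}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\have}{\mathsf{have}}
\newcommand{\pick}{\mathsf{pick}}
\newcommand{\dealt}{\mathsf{dealt}}
\newcommand{\skp}{\mathsf{skip}}
\newcommand{\enough}{\mathsf{enough}}
\newcommand{\eps}{\varepsilon}

\title{Polynomial Asynchronous Consensus\\ in Trust Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Quorum Intersection in Honest Nodes and Availability Suffice, Given Known Nodes and Private Channels}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
\sloppy
In blockchains such as Ripple and Stellar, each node chooses for itself which coalitions of peers can convince it. Checking that these choices fit together is coNP-complete. We show that, when they do fit together, reaching consensus is tractable even under full asynchrony. We assume a known set of $n$ nodes with pairwise private authenticated channels. We also assume that every honest node has an all-honest winning coalition, and that any two quora with honest members share an honest node. We give a randomised protocol that then never forks, terminates with probability one, and has expected time, communication and computation polynomial in $n$, against an adaptive and computationally unbounded adversary. It uses no trusted dealer, signatures or secret sharing, and a node only needs a membership test for its own winning coalitions. As a special case we obtain, to our knowledge for the first time, asynchronous Byzantine agreement at cost polynomial in $n$ against every $Q^3$ adversary structure, however many sets it contains. The main tool is a power index. Byzantine nodes can keep postponing consensus only by lying detectably or by exerting influence, and their Shapley values then expose them.
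\end{abstract}

\begin{keywords}
Asynchronous consensus, Quorum systems, Trust networks, General adversaries, Power indices, Ripple, Stellar
\end{keywords}

\section{Introduction}

``Internet-level consensus'' is the goal announced in the title of the Stellar white paper~\cite{mazieres}. Stellar and Ripple pursue it by letting each node say whom it trusts. No authority fixes the quora. They emerge from the individual choices, there may be exponentially many of them, and no participant need know what they are.

\subsubsection{Context: agreeing without clocks or dealers}

Bracciali, Grossi and de Haan~\cite{bgh} model such systems as \emph{Byzantine trust networks}, and ask how far consensus on them can be decentralised. Two of their findings are the starting point of this paper. The first is computational: deciding whether quora intersect is coNP-complete. The second concerns influence, which they measure by propagating power indices through the network: in the centralised networks they study, Byzantine nodes can end up with all of it.

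Both obstacles have counterparts for anyone who wants to \emph{run} consensus on a trust network. Without timing assumptions, consensus requires randomness~\cite{flp}. Efficient protocols usually draw it from a common coin, which secret sharing keeps hidden from Byzantine nodes. But the sharing has to be tailored to the quorum system, which is a global and possibly huge object. A coin that is not hidden leaves the adversary with enough influence to postpone agreement for ever.

\subsubsection{Research question}

Two conditions underlie the analysis of Stellar. Honest nodes must be able to proceed without Byzantine help (\emph{availability}), and their quora must intersect in honest nodes (\emph{weak safety}, in the terminology of~\cite{bgh}). We ask whether efficiency calls for anything more, such as a common threshold committee, a trusted dealer, or knowledge of the choices made by others:
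\begin{center}
\emph{Can every available and weakly safe trust network reach consensus asynchronously, by itself, and at polynomial cost?}
\end{center}
We show that it can, provided that the set of nodes is known and the nodes have private authenticated channels.

The protocol does not try to keep coins secret from the outset. Every node hands its coins to the other nodes in the clear, but the copies differ. The bits that it hands out, together with the adversary's reaction to them, define a cooperative game. Honest nodes are dummy players of this game. An adversary that prevents consensus without lying must give the game a non-zero surplus. Some node therefore has a positive Shapley value~\cite{shapley}, that node is Byzantine, and the dealer stops giving it coins.

\subsubsection{Related work}

The Ripple protocol can get stuck even when trust sets nearly coincide~\cite{chase}. Liveness results for Stellar and related protocols rely on eventual synchrony~\cite{mazieres,schett,losa,li}. Cobalt~\cite{cobalt} is asynchronous and needs no common list of participants, but it uses threshold cryptography within subsets that nodes have in common. The asynchronous protocols for asymmetric trust in~\cite{alpos,amores} use coins distributed beforehand by a trusted dealer, who shares them separately within each guild or quorum. These two papers also give a finer treatment than ours of correct nodes whose trust is misplaced.

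When all nodes have the same winning coalitions, our question is one about \emph{general adversaries}~\cite{hirt}. The adversary may corrupt any set in a family $\Z$, and the necessary condition, called $Q^3$, is that no three sets of $\Z$ cover all nodes. For synchronous networks, Fitzi and Maurer~\cite{fitzimaurer} showed in 1998 that agreement is possible at cost polynomial in $n$, whatever the size of $\Z$. For asynchronous networks, polynomial protocols are known for threshold adversaries, with private channels~\cite{canetti,adh} and even without them~\cite{kingsaia,hpz}. For general $\Z$, independent local coins~\cite{benor,bracha} may take exponential time. The other protocols we know of share secrets according to $\Z$, either with cryptography and a dealer~\cite{cachin} or without them~\cite{choudhury}. The closest result is that of Choudhury~\cite{choudhury}, who obtains almost-sure termination under $Q^3$ in $O(n^2)$ expected time, with communication and computation polynomial in $n$ and $|\Z|$. The size of $\Z$ can be exponential in $n$. Mizrahi and Wattenhofer~\cite{mizrahi} study a different cost of general adversaries, that of agreeing on long inputs.

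We borrow several ideas. Coins dealt in advance go back to Rabin~\cite{rabin}, and shunning nodes that were caught lying to Abraham, Dolev and Halpern~\cite{adh}. Rounding a graded value at a random threshold appears in~\cite{fll}. Statistical evidence against Byzantine nodes is used in~\cite{kingsaia,hpz}, where it identifies nodes that \emph{bias their own} coins. Ours identifies nodes that \emph{leak the coins of others}. Our test is a fingerprinting code in the sense of Boneh and Shaw~\cite{bonehshaw}, of the type introduced by Tardos~\cite{tardos}, with a uniformly distributed bias as in~\cite{bsu}. What is new is the use of such tracing in place of secret sharing, and a protocol that forces the adversary to produce the evidence.

\subsubsection{Paper contribution and outline}

For a known set of nodes with private authenticated channels, we provide:
\begin{itemize}
\item one protocol that solves asynchronous binary consensus on every available and weakly safe trust network, at polynomial expected cost (Theorem~\ref{th:main}), together with an extension to agreement on sets of proposals (Corollary~\ref{cor:subset});
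\item the asynchronous counterpart of the theorem of Fitzi and Maurer, namely agreement at expected cost polynomial in $n$ against every $Q^3$ structure given by a membership test (Corollary~\ref{cor:q3}). Some of these structures admit only exponentially large linear secret sharing schemes over a given finite field (Proposition~\ref{prop:sharing}).
\end{itemize}
The polynomials have high degree, so these are results about tractability and not proposals for deployment. Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:protocol} states the main theorem and presents the protocol. Section~\ref{sec:influence} analyses it and draws consequences, and Section~\ref{sec:concl} concludes. Proofs not given in the text are in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Byzantine Trust Networks}

We use the networks of~\cite{bgh}, except that we close winning coalitions under supersets. Trust sets then need not be mentioned separately.

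\begin{definition}
A \emph{Byzantine trust network} (BTN) is a tuple $\T=\tuple{N,H,(\Win_i)_{i\in N}}$ where:
\begin{itemize}
\item $N=\set{1,\dots,n}$, with $n\ge2$, is the set of nodes;
\item $H\subseteq N$ is the non-empty set of \emph{honest} nodes, and the nodes in $B=N\setminus H$ are \emph{Byzantine};
\item $\Win_i\subseteq 2^N$ is the family of \emph{winning coalitions} of $i$. It is closed under supersets, and contains $N$ but not $\emptyset$.
\end{itemize}
A set $A\subseteq N$ \emph{blocks} $i$ if $N\setminus A\notin\Win_i$.
\end{definition}

A \emph{quorum} is a non-empty set that is winning for each of its honest members. Only the honest part of a quorum will matter, so we give it a name.

\begin{definition}
A \emph{faction} is a non-empty set $X\subseteq H$ such that $X\cup B\in\Win_i$ for all $i\in X$. A BTN is \emph{weakly safe} if any two factions intersect. It is \emph{available} if $H\in\Win_i$ for all $i\in H$.
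\end{definition}

Equivalently, a BTN is weakly safe if any two quora with honest members share an honest node (cf.~\cite[Theorem~2]{bgh}). In the language of~\cite{mazieres}, the two conditions are quorum intersection and quorum availability despite $B$. They place no bound on the fraction of Byzantine nodes. We will often use the following consequence of availability: \emph{a set that blocks an honest node contains an honest node.}

\begin{example}\label{ex:ring}
Place $n\ge4$ honest nodes on a ring, and let $\Win_i$ consist of the supersets of $\set{i,i+1}$. The only faction is $N$, so the BTN is available and weakly safe. Yet nodes $1$ and $3$ have disjoint winning coalitions. Hearing from one winning coalition does not, therefore, tell a node that it has heard from a quorum.
\end{example}

\subsection{Executions and Consensus}

Node $i$ knows $n$ and $i$, has private random bits, and can test whether a given set belongs to $\Win_i$. It is told nothing about $H$ or about $\Win_j$ for $j\neq i$. Any two nodes are joined by an authenticated channel. The channel is private: while both ends are uncorrupted, it reveals only the lengths and timing of messages. Our protocol needs privacy for just one kind of message, called a ticket, and the analysis lets the adversary read all others.

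The adversary is computationally unbounded. It chooses when each node starts, and with which input bit. It schedules all messages. At any moment it may corrupt a node, learning its whole state and controlling it from then on. In an execution, $H$ is the set of nodes that are never corrupted. The adversary is \emph{admissible} if, in every execution, all honest nodes start, all messages between honest nodes arrive, and the resulting BTN is available and weakly safe. All lemmas about executions assume an admissible adversary.

\begin{definition}
A protocol in which nodes may irrevocably \emph{decide} a bit \emph{solves consensus} if it guarantees the following against every admissible adversary.
\begin{description}
\item[Agreement:] honest nodes never decide different bits.
\item[Validity:] a bit decided by an honest node has previously been the input of an honest node.
\item[Termination:] with probability one, all honest nodes decide.
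\end{description}
\end{definition}

We count the bits sent and the steps taken by honest nodes. As usual, nodes are not charged for setting aside malformed, repeated or premature messages from Byzantine senders. Time is counted from the start of the last honest node, in executions in which messages between honest nodes take at most one unit. This convention only serves to measure time, and correctness does not depend on it. We say that something happens \emph{soon} if it happens eventually and, under this convention, within $O(n)$ time.

\section{Asynchrony and Tractability}
\label{sec:protocol}

This section states the main result and builds the protocol. It also establishes those properties of the protocol that hold whatever the random choices are.

\subsection{Availability and Weak Safety Suffice}

\begin{theorem}\label{th:main}
Let $n$ known nodes be joined by private authenticated asynchronous channels. There is a randomised protocol, in which node $i$ accesses the trust network only through membership tests for $\Win_i$, that solves consensus against every adaptive, computationally unbounded adversary that is admissible, and thus leaves the network available and weakly safe. In expectation, the honest nodes decide within $O(n^6\log^3 n)$ time, send $O(n^9\log^3 n)$ bits, and perform polynomially many computation steps and membership tests.
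\end{theorem}

The theorem is consistent with the coNP-completeness result of~\cite{bgh}, because the protocol relies on weak safety without ever checking it.

Weak safety cannot be dropped, as long as quora are able to decide on their own. Call a protocol \emph{autonomous} if the following holds for every non-empty set $Q$ that is winning for all its members: if these members follow the protocol with a common input $v$, receive each other's messages and hear from nobody else, then they decide $v$ with probability one. The next statement is the usual partition argument (cf.~\cite{mazieres}).

\begin{proposition}\label{prop:necessary}
The protocol of Theorem~\ref{th:main} is autonomous. In the model of Section~\ref{sec:prelim}, no autonomous protocol guarantees agreement on a BTN that is not weakly safe.
\end{proposition}

\subsection{Voting without Knowing the Quora}

We first adapt the federated voting of~\cite{mazieres}, which is closely related to Bracha's broadcast~\cite{bracha,gotsman}. In Stellar, nodes recognise quora by exchanging their winning coalitions. We use $n$ levels of echoes instead, much as in the notion of depth of~\cite{amores}. The reason this works is the following.

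\begin{lemma}\label{lem:chain}
Let $H\supseteq A_0\supseteq A_1\supseteq\dots\supseteq A_n\neq\emptyset$. If $A_{t-1}\cup B\in\Win_i$ whenever $1\le t\le n$ and $i\in A_t$, then $A_0$ contains a faction.
\end{lemma}

For each \emph{statement} $m$ there are messages $(m,0),\dots,(m,2n)$. A node sends each of them at most once, and always to all nodes, itself included. It \emph{votes} for $m$ by sending $(m,0)$, and it \emph{confirms} $m$ when it sends $(m,2n)$. Once node $i$ takes part in the voting on $m$, it applies two rules for ever, whether or not it has voted.
\begin{description}
\item[Climb.] If $i$ has sent $(m,t)$ with $t<2n$, and has received $(m,t)$ from a set in $\Win_i$, then it sends $(m,t+1)$.
\item[Join.] If $i$ has received $(m,n)$ from a set that blocks it, then it sends $(m,n)$.
\end{description}

\begin{lemma}\label{lem:vote}
\begin{enumerate}[(a)]
\item If an honest node confirms $m$, then all members of some faction have already voted for $m$. No honest node sends a message about $m$ unless some honest node votes for $m$.
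\item If all honest nodes take part and have voted for $m$, then all of them soon confirm $m$.
\item If all honest nodes take part and one has confirmed $m$, then all of them soon confirm $m$.
\end{enumerate}
\end{lemma}

Node $j$ \emph{announces} a value $u$ under a label $a$ by sending $(a,u)$ to all nodes. Each node votes for the statement $[j,a,u]$, but only for the first well-formed $u$ that it receives from $j$ under $a$. A node \emph{delivers} the announcement when it confirms this statement.

By Lemma~\ref{lem:vote}(a), honest nodes deliver from an honest sender only what it announced. By Lemma~\ref{lem:vote}(a) and weak safety, they never deliver two different values for the same sender and label. If all honest nodes take part, then by (b) and (c) all of them soon deliver any announcement that one of them has made or delivered.

\medskip

Next we let the nodes agree approximately. The construction adapts the repeated halving used for threshold adversaries in~\cite{delphi}, which builds on~\cite{mmr,aby}. Put
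\[
R=\lceil\log_2(20n(n+1))\rceil,\qquad \eps=2^{-R}\le\frac1{20n(n+1)}\le\frac1{120}.
\]
In a \emph{halving step} with input $u$, node $i$ acts as follows.
\begin{enumerate}
\item It votes for $\have(u)$. It also votes for $\have(v)$ whenever it has received votes for $\have(v)$ from a set that blocks it.
\item As soon as it has confirmed some $\have(v)$, it votes for $\pick(v)$. It does so for one value $v$ only.
\item It outputs $v$ if it confirms $\pick(v)$, or $(v+w)/2$ if it confirms $\have(v)$ and $\have(w)$ with $v\ne w$, whichever comes first. Rules 1 and 2 stay in force afterwards.
\end{enumerate}
To compute an \emph{estimate} from a bit, a node runs $R$ halving steps. The bit is the first input, each output is the next input, and the last output is the estimate. Each step has its own statements, and in step $\rho$ only multiples of $2^{1-\rho}$ in $[0,1]$ are well-formed values. In particular, estimates always lie in $[0,1]$.

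\begin{lemma}\label{lem:estimate}
The estimates of any two honest nodes differ by at most $\eps$. Each of them lies between the least and the greatest bit that honest nodes have supplied so far. Once all honest nodes have supplied a bit, all of them obtain estimates, within $O(nR)$ time.
\end{lemma}

\subsection{The Protocol}
\label{sec:rules}

The protocol runs in \emph{epochs} $1,2,\dots$, grouped into \emph{eras} of $n^2$ consecutive epochs. Let $h=1+\frac12+\dots+\frac1n$. In era $g\ge1$ we use the parameters
\[
K=g\,\lceil 800\,h\ln(8n^4)\rceil,\qquad L=K\,n(n+1).
\]
An epoch has $nL$ \emph{slots} $(\ell,r)$, with $\ell\in N$ and $1\le r\le L$, taken in lexicographic order. Node $\ell$ is the \emph{dealer} of slot $(\ell,r)$.

A \emph{random coalition} $S\subseteq N$ is drawn by choosing a size uniformly from $\set{0,\dots,n}$, and then a set of that size uniformly. For $k\in N$ define
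\[
z_k(S)=\begin{cases}\phantom{-}1/|S| & \text{if } k\in S,\\ -1/(n-|S|) & \text{if } k\notin S.\end{cases}
\]

Node $i$ keeps an \emph{opinion} $x_i$, initially its input, and a set $D_i$ of \emph{suspects}, which it empties at the start of each era. Messages, labels and statements are tagged with their epoch, and with their slot if they have one. A node sets aside the messages of an epoch until it enters that epoch. From then on it takes part in all the voting and announcements of the epoch, even after leaving it. In each epoch, node $i$ goes through three phases.

\paragraph{Dealing.} Rules D2 and D3 run in the background and stay in force for ever.
\begin{description}
\item[D1.] Draw independent random coalitions $S_1,\dots,S_L$, one for each slot $(i,r)$. Send a \emph{dismissal} to each $k\in D_i$. To each $k\notin D_i$, privately send the $L$-bit \emph{ticket} $(\ind{k\in S_1},\dots,\ind{k\in S_L})$.
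\item[D2.] For each $k$ that was sent a ticket, announce the \emph{appointment} of $k$, under a label of its own, as soon as $k$ passes the following \emph{audit}. For every slot dealt by $i$ in an earlier epoch, $i$ must have delivered a report of $k$ (see S2) that is either $\bot$ or $\ind{k\in S}$, where $S$ is the coalition of that slot.
\item[D3.] Become a \emph{holder} for $\ell$ after both receiving a ticket from $\ell$ and delivering $\ell$'s appointment of $i$. Vote for $\dealt(\ell)$ on becoming a holder for $\ell$, or on receiving a dismissal from $\ell$.
\item[D4.] Wait until $\dealt(i)$ is confirmed.
\end{description}

\paragraph{Slots.} For each slot $(\ell,r)$ in turn:
\begin{description}
\item[S1.] Compute an estimate $y$ from $x_i$. If $y\in\set{0,1}$ and $i$ has not yet decided, decide $y$.
\item[S2.] If $i$ is a holder for $\ell$, announce bit $r$ of the ticket from $\ell$ as the \emph{report} of $i$ for this slot. Otherwise announce the report $\bot$ and vote for $\skp(\ell,r)$.
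\item[S3.] Wait for one of two events. The first is that, for some $k$, node $i$ has delivered both $\ell$'s appointment of $k$ in this epoch and a report $c\in\set{0,1}$ of $k$ for this slot. We then say that $i$ \emph{uses} this report. The second is that $i$ has confirmed $\skp(\ell,r)$, in which case it sets $c=0$.
\item[S4.] Set $x_i=1$ if $y>(1+c)/3$, and $x_i=0$ otherwise.
\end{description}

\paragraph{Scoring.} Let $y_r$ be the estimate that $i$ obtained in slot $(i,r)$. Compute the \emph{scores}
\begin{equation}\label{eq:score}
Z_k=\sum_{r=1}^L y_r\,z_k(S_r)\qquad(k\in N),
\end{equation}
and add to $D_i$ every $k$ with $Z_k>K/5$. Then enter the next epoch, except that a node that decided in epoch $e$ enters no epoch beyond $e+1$.

\medskip

Suspects lose their tickets but keep their votes. A false suspicion can therefore waste an era, but it cannot cause a fork or a deadlock.

Call a slot \emph{unanimous} if all honest nodes leave it with the same opinion. An epoch \emph{fails} if all honest nodes complete it and none of its slots is unanimous.

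\begin{lemma}\label{lem:basic}
The following hold in every execution.
\begin{enumerate}[(a)]
\item Agreement and validity are satisfied.
\item Once all honest nodes have entered an epoch of era $g$, all of them complete it, within $O(gn^4\log^3n)$ time.
\item For each epoch of era $g$, honest nodes send $O(gn^7\log^2 n\,\log(gn))$ bits.
\item If $e^*$ is the first epoch that does not fail, then all honest nodes decide by epoch $e^*+1$, and none enters epoch $e^*+3$.
\end{enumerate}
\end{lemma}

\section{Tracing Byzantine Influence}
\label{sec:influence}

It remains to show that epochs cannot keep failing. Suppose that all honest nodes use the same bit $c$ in a slot. To keep them divided, the adversary must have steered their estimates to within $\eps$ of $(1+c)/3$. But the estimates are fixed, up to $\eps$, before any honest node reports. The adversary thus has to predict $c$, and the dealer can read the prediction off its own estimate. The scores determine whose tickets the prediction was based on.

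\subsection{Scores and Shapley Values}

\begin{lemma}\label{lem:shapley}
Let $S$ be a random coalition and let $k\in N$. Then:
\begin{enumerate}[(a)]
\item $\sum_{j\in N}z_j(S)=\ind{S=N}-\ind{S=\emptyset}$;
\item $\E[\,z_k(S)\mid S\setminus\set k\,]=0$;
\item $|z_k(S)|\le1$ and $\E[z_k(S)^2]=2h/(n(n+1))$.
\end{enumerate}
\end{lemma}

For a game $v:2^N\to\mathbb R$, the number $(n+1)\,\E[v(S)z_k(S)]$ is the Shapley value of $k$~\cite{shapley}. For simple games this is the Shapley--Shubik power index~\cite{shapleyshubik}. Part (a) is the efficiency property: the values add up to $v(N)-v(\emptyset)$. Part (b) says that dummy players have value zero.

\begin{example}
Suppose that the adversary reads the ticket of a single node $b$, and steers the estimates to $2/3$ when the bit is $1$ and to $1/3$ when it is $0$. The dealer then observes the game $v(S)=(1+\ind{b\in S})/3$. Node $b$ has Shapley value $1/3$ and expected score $Kn/3$. Every other node has expected score $0$.
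\end{example}

\begin{remark}
The Penrose--Banzhaf index used in~\cite{bgh} corresponds to drawing $S$ uniformly from $2^N$. It would not serve here. The adversary is only forced to act in slots with $S=N$ or $S=\emptyset$, and these would be exponentially rare. Under our distribution each has probability $1/(n+1)$.
\end{remark}

A real adversary need not play the same game in every slot, and it may try to incriminate honest nodes. The next lemma shows that it is unlikely to succeed. For the analysis, imagine that the coalitions of all nodes and epochs are drawn before the execution, and handed to each node when it performs D1.

\begin{definition}\label{def:sound}
An era is \emph{sound} if the following hold for each of its epochs and each $\ell\in N$.
\begin{enumerate}[(i)]
\item At least $0.9Kn$ of the coalitions of $\ell$ equal $N$, and at most $1.1Kn$ equal $\emptyset$.
\item If $\ell$ is honest and completes the epoch, then its scores satisfy $Z_k\le K/5$ for every honest $k$, and for every $k$ that it dismissed in this epoch.
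\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:sound}
Era $g$ is sound with probability at least $1-2^{-g}$.
\end{lemma}

\subsection{Delay Requires Influence}

The adversary may have the slots of slow honest dealers skipped. Weak safety prevents it from doing this to all of them.

\begin{lemma}\label{lem:anchor}
Consider an epoch of a sound era, and let $\ell$ be the first honest node to finish its dealing phase. Then no honest node confirms $\skp(\ell,r)$ in this epoch, for any $r$.
\end{lemma}

In the slots of this dealer the adversary has two options. It can have an appointed node report a false bit, and that node then fails all later audits by $\ell$. Or it can predict the bits, and then some node that still receives tickets from $\ell$ becomes a suspect. Both options run out.

\begin{lemma}\label{lem:progress}
In a sound era, at most $2|H||B|\le n^2/2$ epochs fail.
\end{lemma}

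\begin{proof}[of Theorem~\ref{th:main}]
Agreement and validity are Lemma~\ref{lem:basic}(a). Let $e^*$ be the first epoch that does not fail, with $e^*=\infty$ if there is none. An era has $n^2$ epochs, so Lemmas~\ref{lem:sound} and~\ref{lem:progress} give
\[
\Pr[e^*>gn^2]\le2^{-g}\qquad\text{for all } g\ge1.
\]
Termination follows from Lemma~\ref{lem:basic}(d). By the same statement, and since $n^2\ge 2$, an honest node enters era $g+2$ only if $e^*>gn^2$. By Lemma~\ref{lem:basic}(b,c), the expected time and the expected number of bits are at most
\[
\sum_{g\ge1}2^{2-g}\,O(gn^6\log^3n)\qquad\text{and}\qquad\sum_{g\ge1}2^{2-g}\,O\big(gn^9\log^2n\,\log(gn)\big),
\]
which are the claimed bounds. Finally, an epoch of era $g$ has $(gn)^{O(1)}$ distinct well-formed messages. Handling them, drawing the coalitions and computing the scores take $(gn)^{O(1)}$ expected steps and membership tests. The same summation bounds the total. \qed
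\end{proof}

\subsection{Ripple, Stellar and General Adversaries}

Theorem~\ref{th:main} applies to the trust networks of Stellar, though not to its deployed protocol. Nodes that follow the protocol but have misplaced their trust can be counted as Byzantine. So the nodes outside any \emph{dispensable set} that contains the faulty nodes, in the sense of~\cite{mazieres}, reach consensus.

In a network of the Ripple type, a set is winning for $i$ if it contains at least $80\%$ of a trust set $T_i$. The network is available if at most $20\%$ of each honest node's trust set is Byzantine. It is then weakly safe whenever $|T_i\cap T_j|>0.6\max\set{|T_i|,|T_j|}$ for all honest $i$ and $j$. Indeed, if $i\in X$ and $j\in Y$ for disjoint factions, then $T_i\cap T_j$ is covered by $T_i\setminus(X\cup B)$, $T_j\setminus(Y\cup B)$ and $T_i\cap B$, and each of these has at most $0.2\max\set{|T_i|,|T_j|}$ elements. This is the $60\%$ overlap of Cobalt~\cite{cobalt}. The theorem also covers weakly safe networks in which some trust sets are disjoint, as in Example~\ref{ex:ring}.

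A ledger needs agreement on more than a bit. A variant of the reduction in~\cite{bkr} provides it.

\begin{corollary}\label{cor:subset}
Under the assumptions of Theorem~\ref{th:main}, let each honest node have a proposal, of length bounded by a fixed polynomial in $n$. With probability one and at polynomial expected cost, the honest nodes can output a common set of proposals that includes those of all members of some faction.
\end{corollary}

In particular, a transaction that every honest node proposes cannot be censored.

An \emph{adversary structure} is a non-empty family $\Z\subseteq2^N$ closed under subsets. It satisfies $Q^3$ if no three of its members cover $N$. This condition is necessary for agreement without setup, even in synchronous networks~\cite{hirt,fitzimaurer}.

\begin{corollary}\label{cor:q3}
Let $\Z$ be any $Q^3$ structure, given by a membership test. Over private authenticated channels, asynchronous Byzantine agreement can be solved against an adaptive, computationally unbounded adversary that corrupts a set in $\Z$. Agreement and validity always hold, termination holds with probability one, and the expected costs are those of Theorem~\ref{th:main}, independently of $|\Z|$.
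\end{corollary}

\begin{proof}
Let $\Win_i=\set{C\subseteq N\mid N\setminus C\in\Z}$ for all $i$. If $B\in\Z$, then $H\neq\emptyset$ and the BTN is available. For factions $X$ and $Y$, the sets $B$, $N\setminus(X\cup B)$ and $N\setminus(Y\cup B)$ belong to $\Z$. Some node lies outside all three, and it belongs to $X\cap Y$. \qed
\end{proof}

This could not have been obtained by finding a better linear secret sharing scheme for $\Z$. Say that a scheme \emph{fits} $\Z$ if, for every $B\in\Z$, the shares of $B$ reveal nothing about the secret and those of $N\setminus B$ determine it. A counting argument of a standard kind (cf.~\cite{larsen}) gives the following.

\begin{proposition}\label{prop:sharing}
Fix a finite field $\mathbb F$. For all large $n$ there is a $Q^3$ structure such that every $\mathbb F$-linear scheme that fits it has total share size $2^{\Omega(n)}$.
\end{proposition}

\section{Conclusions}
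\label{sec:concl}

Among known nodes with private authenticated channels, availability and weak safety are enough for asynchronous consensus at polynomial expected cost. No trusted dealer or common committee is needed, and nobody has to know the quorum system. The computational barrier found in~\cite{bgh} thus applies to verifying a trust network, but not to reaching consensus on one that meets the two conditions. Power indices, which served in~\cite{bgh} to describe Byzantine influence, can also be used by the nodes to remove enough of it to agree.

Several questions remain. We assume a common list of nodes, and every Sybil identity on that list counts towards $n$. We do not know whether the cost can be bounded in terms of the honest nodes and their trust sets alone. Private channels are essential to our tracing argument, whereas threshold adversaries can be handled without them~\cite{hpz}. The protocol prevents the adversary from postponing a decision for long, but when honest inputs differ it does not limit the adversary's say in which bit is decided. Finally, we have made no attempt to optimise the exponents.

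\newpage
\appendix
\section{Proofs}

\subsection{Proofs of Section~\ref{sec:protocol}}

\subsubsection{Lemma~\ref{lem:chain}}

\begin{proof}
The $n+1$ sets are nested and their sizes lie in $\set{1,\dots,n}$. So $A_{t-1}=A_t$ for some $t$. Then $A_t\cup B\in\Win_i$ for all $i\in A_t$, and $A_t\subseteq A_0$ is a faction. \qed
\end{proof}

\subsubsection{Lemma~\ref{lem:vote}}

\begin{proof}
\fbox{(a)} A node that confirms $m$ has sent $(m,n)$. Consider the first moment at which an honest node sends $(m,n)$. It cannot be using Join, since a set that blocks it contains an honest node. For $0\le t\le n$, let $A_t$ be the set of honest nodes that have sent $(m,t)$ up to and including this moment. For $t\ge1$, every $i\in A_t$ has used Climb. Hence $i\in A_{t-1}$ and $A_{t-1}\cup B\in\Win_i$. By Lemma~\ref{lem:chain}, the set $A_0$ of honest voters contains a faction.

The first message about $m$ sent by an honest node can be due neither to Climb nor to Join. So it is a vote.

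\fbox{(b)} Suppose that all honest nodes have sent $(m,t)$, with $t<2n$. By availability, all of them have sent $(m,t+1)$ by the time these messages have arrived. Repeat this $2n$ times.

\fbox{(c)} Messages above level $n$ are sent only by Climb. Apply Lemma~\ref{lem:chain} to the sets of honest senders of $(m,n),\dots,(m,2n)$. It shows that the set $A$ of honest nodes that have sent $(m,n)$ contains a faction.

If $A\ne H$, then by weak safety $H\setminus A$ is not a faction. So some $i\in H\setminus A$ has $N\setminus A=(H\setminus A)\cup B\notin\Win_i$. Thus $A$ and all its supersets block $i$, and $i$ has sent $(m,n)$ by the time the messages from $A$ have arrived. After at most $n$ repetitions, all honest nodes have sent $(m,n)$. They then reach level $2n$ as in (b). \qed
\end{proof}

\subsubsection{Lemma~\ref{lem:estimate}}

\begin{proof}
Consider a halving step in which all honest inputs lie in $\set{v,w}$, where $v\neq w$.

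\fbox{Outputs} The first honest node to vote for $\have(u)$ cannot do so because it is blocked. So $u$ is its input. By Lemma~\ref{lem:vote}(a), if an honest node confirms $\have(u)$ or $\pick(u)$, then $u$ has already been an honest input. Every honest output therefore lies between honest inputs supplied earlier.

Honest nodes cannot confirm both $\pick(v)$ and $\pick(w)$. Otherwise two factions would have voted for these statements, and a common member would have voted for both. So the honest outputs all lie in $\set{v,(v+w)/2}$, or all lie in $\set{(v+w)/2,w}$.

\fbox{Progress} Suppose that all honest nodes have begun the step. Let $A_v$ and $A_w$ be the sets of honest nodes that have voted for $\have(v)$ and for $\have(w)$. Their union is $H$, so $H\setminus A_v$ and $H\setminus A_w$ are disjoint. While both are non-empty, one of them, say $H\setminus A_v$, is not a faction. Then $A_v$ blocks some node of $H\setminus A_v$, which has voted for $\have(v)$ by the time the votes of $A_v$ have arrived.

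After at most $n$ repetitions, $A_v=H$ or $A_w=H$. By Lemma~\ref{lem:vote}(b), every honest node then soon confirms a $\have$ statement and votes for a $\pick$ statement. If all of them pick the same value, they soon confirm it. Otherwise each of $\have(v)$ and $\have(w)$ has been confirmed by an honest node, and all honest nodes soon confirm both, by Lemma~\ref{lem:vote}(c). In either case all of them output.

The lemma follows by induction over the $R$ steps, starting from $\set{v,w}=\set{0,1}$. \qed
\end{proof}

\subsubsection{Lemma~\ref{lem:basic}}

\begin{proof}
We use two consequences of Lemma~\ref{lem:estimate} and rule S4, whose threshold is always $1/3$ or $2/3$.
\begin{enumerate}[(1)]
\item As long as all honest nodes that have entered a slot did so with opinion $v$, every honest estimate in it equals $v$, and honest nodes leave it with opinion $v$.
\item If an honest estimate in a slot equals $v\in\set{0,1}$, then all honest estimates in it are within $\eps<1/3$ of $v$, and honest nodes leave it with opinion $v$.
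\end{enumerate}

\fbox{(a)} Take the earliest slot, in the order of epochs and slots, in which an honest node decides, and let $v$ be the decision. By (2), no honest node decides $1-v$ in this slot. By (2) and (1), none does so in a later slot. This is agreement. As long as all honest inputs equal $v$, (1) shows that only $v$ can be decided. This is validity.

\fbox{(b)} All honest nodes have completed the earlier epochs, and take part in the voting of these epochs and of the present one. Let $\ell$ and $k$ be honest. If $\ell$ dismisses $k$, then $k$ votes for $\dealt(\ell)$ when the dismissal arrives. Otherwise $k$ receives a ticket. In every earlier slot of $\ell$, node $k$ has announced either $\bot$ or its true bit. So $\ell$ soon delivers all these reports and appoints $k$. Then $k$ soon becomes a holder and votes for $\dealt(\ell)$. By Lemma~\ref{lem:vote}(b), every honest node soon finishes dealing.

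Now suppose that all honest nodes have entered slot $(\ell,r)$, where $\ell$ may be Byzantine. By Lemma~\ref{lem:estimate}, all of them perform S2 within $O(nR)$ time. If some honest $k$ does so as a holder, then it has delivered its appointment and it announces a bit. All honest nodes soon deliver both. Otherwise all honest nodes vote for $\skp(\ell,r)$, and soon confirm it. In both cases they all leave the slot. There are $nL=O(gn^3\log^2n)$ slots, and each takes $O(n\log n)$ time.

\fbox{(c)} In one slot, honest nodes vote for at most $4R$ statements of halving steps, $3n$ statements about reports, and one $\skp$ statement. In the dealing phase they vote for at most $n^2+n$ statements. By Lemma~\ref{lem:vote}(a) they send nothing about other statements. Each statement costs at most $(2n+1)n^2$ messages of $O(\log(gn))$ bits. The total is $O(nL\cdot n^4\log(gn))$ bits. This dominates the cost of tickets, dismissals and the initial messages of announcements.

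\fbox{(d)} By (2), no honest node decides in an epoch that fails. So none decides before epoch $e^*$. By (b), all honest nodes therefore enter and complete epochs $e^*$ and $e^*+1$. Since $e^*$ does not fail, it has a unanimous slot. By (1), every honest node has decided by the end of the next slot, which belongs to epoch $e^*$ or $e^*+1$. Hence no honest node enters epoch $e^*+3$. \qed
\end{proof}

\subsubsection{Proposition~\ref{prop:necessary}}

\begin{proof}
\fbox{Autonomy} Since $Q$ is winning for all its members, they confirm every statement for which they all vote, as in Lemma~\ref{lem:vote}(b). The audits of epoch~1 are vacuous, so they all finish dealing. The empty set blocks nobody, so in the halving steps of the first slot they vote for no value other than $v$. In each step they confirm $\have(v)$ and $\pick(v)$. Thus they obtain the estimate $v$ and decide it.

\fbox{Necessity} Let $X$ and $Y$ be disjoint factions, with inputs $0$ and $1$ respectively. Each Byzantine node runs two copies of the protocol. The first has input $0$, takes the supersets of $X\cup B$ as its winning coalitions, and talks only to $X$ and to the other first copies. The second does the same with input $1$ and with $Y$ in place of $X$. The adversary holds back all messages to $X$ from outside $X\cup B$, and to $Y$ from outside $Y\cup B$, until both factions have decided. By autonomy, applied to $X\cup B$ and to $Y\cup B$, with probability one $X$ decides $0$ and $Y$ decides $1$. \qed
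\end{proof}

\subsection{Proofs of Section~\ref{sec:influence}}

\subsubsection{Lemma~\ref{lem:shapley}}

\begin{proof}
\fbox{(a)} The members of $S$ contribute $1$ in total, unless $S=\emptyset$. The other nodes contribute $-1$ in total, unless $S=N$.

\fbox{(b)} A given set of size $s$ is drawn with probability $s!\,(n-s)!/(n+1)!$. Let $C\subseteq N\setminus\set k$ have size $t$. The probabilities of $C\cup\set k$ and of $C$ are in the ratio $(t+1):(n-t)$. So, given $S\setminus\set k=C$,
\[
z_k(S)=\begin{cases}\phantom{-}1/(t+1) & \text{with probability } (t+1)/(n+1),\\ -1/(n-t) & \text{with probability } (n-t)/(n+1).\end{cases}
\]
The mean is $0$.

\fbox{(c)} The bound $|z_k(S)|\le1$ is immediate. Adding the probabilities of $C\cup\set k$ and $C$ gives $t!\,(n-1-t)!/n!$. Hence $|S\setminus\set k|$ is uniform on $\set{0,\dots,n-1}$, and
\[
\E[z_k(S)^2]=\frac1n\sum_{t=0}^{n-1}\frac1{n+1}\Big(\frac1{t+1}+\frac1{n-t}\Big)=\frac{2h}{n(n+1)}.
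\]
This completes the proof. \qed
\end{proof}

\subsubsection{Lemma~\ref{lem:sound}}

\begin{proof}
Put $\delta=\exp(-K/(800h))\le(8n^4)^{-g}$. Fix an epoch of era $g$ and a node $\ell$, and let $S_1,\dots,S_L$ be its coalitions for this epoch. We never condition on which nodes are honest, since this may depend on the random choices.

\fbox{Condition (i)} The numbers of indices $r$ with $S_r=N$ and with $S_r=\emptyset$ are binomial, with mean $L/(n+1)=Kn$. By the Chernoff bound, each violates its inequality with probability at most $\exp(-Kn/300)\le\delta$.

\fbox{Condition (ii)} Fix $k\in N$, possibly equal to $\ell$, and write $\beta_r=\ind{k\in S_r}$. Let $\omega$ consist of all the remaining randomness: the adversary's coins, the coalitions of all other pairs of a node and an epoch, and the sets $S_r\setminus\set k$ for $1\le r\le L$. Given $\omega$, the bits $\beta_1,\dots,\beta_L$ are independent, and they determine the execution.

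For each $r$ we define two variables with values in $[0,1]$.
\begin{itemize}
\item Run the execution until one of $\ell$ and $k$ obtains its estimate in slot $(\ell,r)$, or one of them is corrupted. In the first case, let $w_r$ be that estimate. In the second case, or if neither ever happens, let $w_r=0$.
\item Run the execution until $\ell$ obtains its estimate in slot $(\ell,r)$, is corrupted, or sends $k$ a ticket for this epoch. In the first case, let $w'_r$ be that estimate. In the other cases, or if none ever happens, let $w'_r=0$.
\end{itemize}

We claim that $w_r$ and $w'_r$ are functions of $\omega,\beta_1,\dots,\beta_{r-1}$. Until the moment that defines $w_r$, both $\ell$ and $k$ follow the protocol. The bits $\beta_r,\dots,\beta_L$ are held only in the memories of these two nodes and in the ticket from $\ell$ to $k$, which is private and has fixed length. Node $k$ acts on $\beta_q$, for $q\geq r$, only after obtaining its estimate in slot $(\ell,q)$. Node $\ell$, as dealer, next consults these bits in the scoring phase and in the audits of later epochs. None of this has happened yet. So changing $\beta_r,\dots,\beta_L$ changes neither the adversary's view nor any other action of a node up to that moment, and $w_r$ stays the same. The same argument applies to $w'_r$. There the bits have not left $\ell$, and whether $\ell$ sends $k$ a ticket depends only on its set of suspects when it enters the epoch. This proves the claim.

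Let $W=\sum_r w_r z_k(S_r)$ and $\lambda=1/(40h)$. Write $\nu_r=\E[z_k(S_r)^2\mid S_r\setminus\set k]$, which is a function of $\omega$. We have $e^u\le1+u+u^2$ for $|u|\le1$. So the claim and Lemma~\ref{lem:shapley}(b) give
\[
\E\big[e^{\lambda w_rz_k(S_r)}\;\big|\;\omega,\beta_1,\dots,\beta_{r-1}\big]\le1+\lambda^2\nu_r .
\]
Applying this for $r=L,L-1,\dots,1$ yields $\E[e^{\lambda W}\mid\omega]\le\prod_r(1+\lambda^2\nu_r)$. The $\nu_r$ are independent, so by Lemma~\ref{lem:shapley}(c),
\[
\E[e^{\lambda W}]\le\Big(1+\frac{2h\lambda^2}{n(n+1)}\Big)^{L}\le e^{2hK\lambda^2}.
\]
By Markov's inequality,
\[
\Pr[W\ge K/10]\le\exp\big(2hK\lambda^2-\lambda K/10\big)=\delta .
\]
The same bound holds for $W'=\sum_rw'_rz_k(S_r)$.

Now take an execution with $W<K/10$ and $W'<K/10$, in which $\ell$ is honest and completes the epoch. Let $y_r$ be its estimates, as in~\eqref{eq:score}. If $k$ is honest, then $w_r$ is an honest estimate in slot $(\ell,r)$, so $|y_r-w_r|\le\eps$ by Lemma~\ref{lem:estimate}. Hence
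\[
Z_k\le W+\eps L<K/10+K/20<K/5 .
\]
If $\ell$ dismissed $k$, then $w'_r=y_r$ for all $r$, and $Z_k=W'<K/5$.

\fbox{Union bound} For each of the $n^2$ epochs we have excluded $2n+2n^2$ events, each of probability at most $\delta$. The era is therefore unsound with probability at most $4n^4(8n^4)^{-g}\le2^{-g}$. \qed
\end{proof}

\subsubsection{Lemma~\ref{lem:anchor}}

\begin{proof}
The set $D_\ell$ is empty when $\ell$ starts the era, and by Definition~\ref{def:sound}(ii) no honest node enters it during the era. So $\ell$ dismisses no honest node.

When $\ell$ finishes dealing, it has confirmed $\dealt(\ell)$. By Lemma~\ref{lem:vote}(a), all members of some faction $X$ have voted for this statement. They were not dismissed, so they are already holders for $\ell$. By the choice of $\ell$, no honest node has yet begun a slot of the epoch. Hence no member of $X$ ever votes for $\skp(\ell,r)$ in this epoch. Every faction intersects $X$, so by Lemma~\ref{lem:vote}(a) no honest node confirms this statement. \qed
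\end{proof}

\subsubsection{Lemma~\ref{lem:progress}}

\begin{proof}
Consider an epoch of the era that fails. Let $\ell$ be as in Lemma~\ref{lem:anchor}, with coalitions $S_r$ and estimates $y_r$. In every slot $(\ell,r)$, every honest node uses a report. We charge the epoch to a pair $(\ell,k)\in H\times B$, in one of two ways.

\fbox{A false report is used} Suppose that, in some slot $(\ell,r)$, an honest node uses a report of $k$ that differs from $\ind{k\in S_r}$. An honest holder announces its true bit, and nothing else is delivered in its name. So $k$ is Byzantine. The appointment of $k$ was delivered and $\ell$ is honest, so $\ell$ did appoint $k$ in this epoch.

The false report is the only report of $k$ for this slot that $\ell$ can ever deliver. So $k$ passes none of the audits of $\ell$ for later epochs, and $\ell$ never appoints it for any of them. Each pair is therefore charged in this way at most once.

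\fbox{Only true reports are used} Let $r$ be such that $S_r=N$ or $S_r=\emptyset$. All honest nodes use the same bit $c$ in slot $(\ell,r)$, namely $c=1$ in the first case and $c=0$ in the second. The slot is not unanimous. So one honest estimate is at most $(1+c)/3$, and another exceeds it. By Lemma~\ref{lem:estimate}, $|y_r-(1+c)/3|\le\eps$. Using Lemma~\ref{lem:shapley}(a) and Definition~\ref{def:sound}(i), we obtain
\begin{align*}
\sum_{k\in N}Z_k&=\sum_{r:\,S_r=N}y_r-\sum_{r:\,S_r=\emptyset}y_r\\
&\ge0.9Kn\Big(\frac23-\eps\Big)-1.1Kn\Big(\frac13+\eps\Big)
=Kn\Big(\frac7{30}-2\eps\Big)>\frac{Kn}5,
\end{align*}
since $\eps\le1/120$. So $Z_k>K/5$ for some $k$. By Definition~\ref{def:sound}(ii), this $k$ is Byzantine and was not in $D_\ell$ when $\ell$ entered the epoch. It now joins $D_\ell$ and stays there for the rest of the era. Each pair is therefore charged in this way at most once in the era.

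It follows that at most $2|H||B|$ epochs of the era fail. Since $|H|+|B|=n$, this is at most $n^2/2$. \qed
\end{proof}

\subsubsection{Corollary~\ref{cor:subset}}

\begin{proof}
The nodes run $n$ instances of the protocol, with independent randomness, one for each $j\in N$. Node $i$ announces its proposal and applies the following rules.
\begin{itemize}
\item On delivering the proposal of $j$, it starts instance $j$ with input $1$, unless it has started that instance already.
\item On deciding in instance $i$, it votes for the statement $\enough$.
\item On confirming $\enough$, it starts all remaining instances with input $0$.
\item Having decided in all instances, it waits to deliver the proposals of those $j$ whose instance decided $1$, and outputs them.
\end{itemize}

Suppose that no honest node ever confirms $\enough$. Then all honest nodes start the instance of each honest $j$ with input $1$, and they decide in its first slot. So they all vote for $\enough$ and confirm it, a contradiction. Hence some honest node confirms $\enough$. By Lemma~\ref{lem:vote}(c) all of them do, and all of them start all instances. The same argument shows that this takes polynomial time.

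For any one instance, the adversary can simulate the rest of the system, because it chooses inputs and starting times and reads everything except tickets. So Theorem~\ref{th:main} applies to each instance. If instance $j$ decides $1$, then by validity an honest node has delivered the proposal of $j$. All honest nodes then deliver that same proposal. The outputs are therefore defined and equal, and the expected cost is polynomial.

Finally, consider the first moment at which an honest node confirms $\enough$. All members of some faction have voted for it, so each of them has decided in its own instance. No honest node has yet supplied an input $0$. By validity, these decisions are $1$. \qed
\end{proof}

\subsubsection{Proposition~\ref{prop:sharing}}

\begin{proof}
Let $M=\lfloor2^{n/20}\rfloor$. Choose $A_1^0,\dots,A_M^0\subseteq N$ independently and uniformly, and put $A_j^1=N\setminus A_j^0$. The probability that some three of these $2M$ sets, with distinct lower indices, cover $N$ is at most $8M^3(7/8)^n$. This tends to $0$, so for large $n$ we can fix a choice with no such triple.

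For $\sigma\in\set{0,1}^M$, let $\Z_\sigma$ consist of all subsets of the sets $A_j^{\sigma_j}$. Since $M\ge3$, each $\Z_\sigma$ satisfies $Q^3$. If $\sigma_j\ne\tau_j$, then no scheme fits both $\Z_\sigma$ and $\Z_\tau$: the shares of $A_j^{\sigma_j}$ would have to reveal nothing about the secret and also determine it.

We may assume that the secret is a single field element, by fixing any other coordinates to zero. After a change of basis of the randomness, a linear scheme whose shares consist of at most $s$ field elements is described by an $s\times(s+1)$ matrix and an assignment of its rows to nodes. There are at most $|\mathbb F|^{s(s+1)}n^s$ such descriptions. If each of the $2^M$ structures has a scheme of size at most $s$, then $|\mathbb F|^{s(s+1)}n^s\ge2^M$. This gives $s=2^{\Omega(n)}$. \qed
\end{proof}

\end{document}
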